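# The Covert Mismatch Capacity of Gaussian MIMO Channels and of Smooth Channels With Weak Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication with vector inputs when the receiver uses a fixed, possibly wrong, decoding metric. The warden observes a Gaussian MIMO channel of full column rank, possibly with a random gain. We determine the covert mismatch capacity exactly in three settings:

1. for all codes, when the receiver's channel is Gaussian MIMO and the decoder assumes an arbitrary channel matrix and noise covariance;
2. for every smooth peak-limited channel and every smooth nondegenerate metric, among codes that put asymptotically all their energy in letters of vanishing amplitude;
3. for the same channels and metrics and for all codes, when the warden's gain is not sub-Gaussian.

In each setting the capacity is the value of the same semidefinite program. It is approached by sending independent codebooks along suitably chosen directions, and it can exceed the generalized mutual information by an unbounded factor. We also characterize the nondegenerate metrics that lose nothing (for nonsingular Fisher information), and we find the mismatch capacity per unit energy of Gaussian MIMO channels.

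## I. Introduction

A covert transmitter must deliver a message without revealing to a warden that it is transmitting. On typical channels this limits the message to order $\sqrt n$ nats in $n$ channel uses [2], and the best constant is known when the receiver decodes optimally [3], [4].

Zhang and Tan [1] pointed out that a covert receiver may have a poor channel estimate or simple hardware, so that its decoding metric is fixed and mismatched. They asked (i) what covert throughput is then possible, and (ii) when the mismatch costs nothing. For binary-input discrete channels they gave lower and upper bounds. These meet in special cases, including binary outputs and the erasures-only metric. Exact answers are rare in mismatched decoding, because a converse must account for every way in which a codebook could compensate for the metric [5], [6].

This paper answers the two questions for channels with inputs in $\mathbb R^d$, the usual setting for errors in channel estimation. Its contributions are as follows.

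- We give an achievable region of message and key rates (Theorem 1) and an outer bound (Theorem 2).
- The two bounds give the same message rate (Theorem 3). For Gaussian MIMO channels with weighted nearest-neighbor decoding, this holds for all codes. For smooth channels with smooth nondegenerate metrics, it holds for *diffuse* codes, whose energy lies in letters of vanishing amplitude. If the warden's gain is not sub-Gaussian, every covert code for such a channel is diffuse.
- In the same settings, the entire rate–key region is determined when one of the two observers is stronger than the other in every direction.
- We answer question (ii) by an explicit criterion, assuming a nondegenerate metric and nonsingular Fisher information (Theorem 4).
- We determine the mismatch capacity per unit energy [8] of Gaussian MIMO channels (Corollary 1).

The finite-input problem of [1] is not settled here.

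### A. Technical challenges and solutions

Signaling along a single direction $v$ gives a simple rate $\varphi(v)$, and independent codebooks along several directions give the sum of their rates. The difficulty is to prove that no other code does better. The matrices describing the signal, the noise and the warden need not commute, so the problem does not split into scalar channels.

We show that whenever a quadratic form $\frac12v^\top Tv$ dominates $\varphi(v)$, one auxiliary Gaussian receiver of strength at most $T$ outperforms the mismatched Gaussian decoder on every codebook. The step from individual directions to one auxiliary receiver uses the Fuchs–Caves identity for quantum fidelity [20].

The resulting coupling relies on Gaussian noise. For other channels, including those with quantized outputs, we study the largest advantage in metric that a competitor has over the transmitted word. An invariance principle shows that this advantage has the same mean, up to $o(\sqrt n)$, as in a Gaussian model. Posterior sampling then shows that the mean has order $\sqrt n$ above the claimed capacity.

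### B. Related works

Covert communication with optimal decoding over Gaussian MIMO channels is studied in [18], [19]. For mismatched nearest-neighbor decoding, [9], [11]–[13] evaluate random-coding rates, and [8] studies such rates in the wideband limit. Tightness for a random ensemble does not give a converse for all codes. Even for binary inputs, the standard random-coding rate can be below capacity [7]. Recent capacity formulas for stochastic decoders [17] are multi-letter in general. We know of no earlier matching converse for the classes treated here.

Using several independent codebooks on a single-user mismatched channel is an idea of Lapidoth [10]. Converses through an auxiliary channel are due to Kangarshahi and Guillén i Fàbregas [14] and Somekh-Baruch [15], [16]. Section VI-B is a Gaussian instance of the multicast argument of [15], and a positive semidefinite condition on the auxiliary receiver appears in [16]. The invariance principle adapts the Lindeberg method for free energies [22]. What is new is that these techniques can be made to meet.

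### C. Outline

Sections II and III give the notation and the model, and Section IV states the results. Sections V and VI prove the lower and upper bounds. The remaining proofs are in the appendices.

## II. Preliminaries

### A. Notation

Logarithms are natural, $[a]^+=\max\{a,0\}$, and $\mathbb D$ is relative entropy. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sym}M=(M+M^\top)/2$. Boldface letters are sequences of length $n$. Matrices act on them letter by letter, and $\langle\mathbf x,\mathbf y\rangle=\sum_t x_t^\top y_t$. Constants $C$ do not depend on $n$ and may change from line to line.

### B. Standard facts

If $\mathbf N$ is standard Gaussian and independent of $\mathbf X$, then
$$I(\mathbf X;G\mathbf X+\mathbf N)\le\tfrac12\mathbb E|G\mathbf X|^2.\tag{1}$$
If $P=(1-\alpha)P_1+\alpha P_2$ and $h$ is the binary entropy, then
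$$(1-\alpha)\mathbb D(P_1\|P_0)\le \mathbb D(P\|P_0)+h(\alpha).\tag{2}$$
Indeed, $(1-\alpha)\mathbb D(P_1\|P_0)+\alpha\mathbb D(P_2\|P_0)-\mathbb D(P\|P_0)$ is the information that a sample carries about the mixture component. We also use the minimax theorem for bilinear functions on finite-dimensional convex sets, one of which is compact.

## III. Problem setting

### A. Model

The input is $x\in\mathcal X\subseteq\mathbb R^d$, and $x=0$ means silence. The receiver's channel is memoryless with output law $W_x$. At time $t$ the warden observes
$$(S_t,Z_t),\qquad Z_t=S_tH_wx_t+N^w_t .$$
The noises $N^w_t$ are i.i.d. standard Gaussian, and $J=H_w^\top H_w\succ0$. The gains $S_t\ge0$ are i.i.d. and independent of everything else. We assume $\mathbb ES^8<\infty$, normalize $\mathbb ES^4=1$, and put $\sigma=\mathbb ES^2$. The usual Gaussian warden has $S\equiv1$. Let $\Pi_0$ be the law of $(S,Z)$ under silence.

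We consider two classes of pairs consisting of a channel $W$ and a positive metric $\mathsf q$. Write $\mathbb E_x$ for expectation under $W_x$, write $\|\cdot\|_p$ for the norm of $L^p(W_0)$, and put $g(x,y)=\log(\mathsf q(x,y)/\mathsf q(0,y))$.

**Definition 1 (Smooth pair).** The pair is *smooth* if $\mathcal X$ is the closed unit ball and the following hold.

- **(A1)** The densities $\ell_x=dW_x/dW_0$ exist and $\sup_x\|\ell_x\|_2<\infty$. There is a vector $\lambda$ of functions in $L^2(W_0)$ such that $\|\ell_x-1-x^\top\lambda\|_2=o(|x|)$ as $x\to0$.
- **(A2)** For $W_0$-almost every $y$, the function $g(\cdot,y)$ is differentiable at $0$. Moreover $|g(x,y)|\le|x|\kappa(y)$, where $\mathbb E_0e^{\theta\kappa}<\infty$ for all $\theta>0$.

Examples include positive smooth channels and metrics with finitely many outputs, finite Gaussian mixture noise with the Euclidean metric, and Laplace or Cauchy noise with the $\ell_1$ metric.

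**Definition 2 (Linear Gaussian pair).** Here $\mathcal X=\mathbb R^d$, $W_x=\mathcal N(Hx,\Sigma)$, and
$$\log\mathsf q(x,y)=-\tfrac12(y-\widehat Hx)^\top\widehat\Sigma^{-1}(y-\widehat Hx).$$
The matrices $H,\widehat H$ are arbitrary, and $\Sigma,\widehat\Sigma\succ0$.

The restriction of a linear Gaussian pair to the unit ball is smooth.

### B. Code and mismatched decoder

A code assigns a word $\mathbf x(m,k)\in\mathcal X^n$ to each message $m\in\mathcal M$ and key $k\in\mathcal K$. The message and key are independent and uniform. The receiver knows $k$ and selects the $m$ that maximizes $\sum_tg(x_t(m,k),Y_t)$. Ties count as errors. The code may depend on both channels and on $\mathsf q$. The warden knows the code but not the key.

### C. Reliability and covertness criteria

Let $P^{\max}_{\rm err}$ be the largest error probability over all $(m,k)$. Let $\widehat\Pi$ be the warden's output law when the code is used. As in [1], we require
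$$P^{\max}_{\rm err}\to0,\qquad \limsup_n\mathbb D(\widehat\Pi\|\Pi_0^{\otimes n})\le\delta.\tag{3}$$

### D. Covert mismatch capacity

**Definition 3.** A pair $(R,R_K)$ of nonnegative numbers is *achievable* if some sequence of codes satisfies (3) together with
$$\liminf_n\frac{\log|\mathcal M|}{\sqrt n}\ge R,\qquad\limsup_n\frac{\log|\mathcal K|}{\sqrt n}\le R_K .$$
The covert mismatch capacity $\mathsf C_{\mathsf q,\delta}$ is the supremum of such $R$.

**Definition 4.** A sequence of codes with transmitted word $\mathbf X$ is *diffuse* if, for every $a>0$,
$$\mathbb E\sum_t|X_t|^2\,\mathbb 1\{|X_t|>a\}=o(\sqrt n).$$

Covert letters have root-mean-square amplitude $O(n^{-1/4})$. Definition 4 allows the peak amplitude to tend to zero arbitrarily slowly, and it imposes no other structure on the code.

## IV. Main results

Let $\psi(y)=\nabla_xg(0,y)-\mathbb E_0\nabla_xg(0,Y)$, and define
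$$A=\mathbb E_0[\psi\lambda^\top],\qquad B=\mathbb E_0[\psi\psi^\top],\qquad T_0=\mathbb E_0[\lambda\lambda^\top].$$
Thus $T_0$ is the Fisher information matrix at silence. The metric is *nondegenerate* if $B\succ0$. For a linear Gaussian pair, with $L=\widehat H^\top\widehat\Sigma^{-1}$,
$$A=LH,\qquad B=L\Sigma L^\top,\qquad T_0=H^\top\Sigma^{-1}H .$$
The rates of the receiver and of the warden along $v\in\mathbb R^d$ are
$$\varphi(v)=\frac{([v^\top Av]^+)^2}{2\,v^\top Bv},\qquad w(v)=\frac\sigma2\,v^\top Jv.$$
If $v^\top Bv=0$, then $v^\top Av=0$, and we set $\varphi(v)=0$. Finally, let
$$\mathcal T=\{T\succeq0:\ \tfrac12v^\top Tv\ge\varphi(v)\text{ for all }v\},\qquad F(Q)=\inf_{T\in\mathcal T}\tfrac12\operatorname{tr}(TQ),$$
$$\mathcal Q_\delta=\{Q\succeq0:\ \tfrac14\operatorname{tr}[(JQ)^2]\le\delta\}.$$
The Cauchy–Schwarz inequality gives $T_0\in\mathcal T$.

### A. Lower bound

**Theorem 1 (Lower bound).** Let the pair be smooth or linear Gaussian. If $\sum_{i=1}^rv_iv_i^\top\in\mathcal Q_\delta$, then
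$$R=\sum_i\varphi(v_i),\qquad R_K=\sum_i[w(v_i)-\varphi(v_i)]^+$$
is achievable by diffuse codes.

### B. Upper bound

**Theorem 2 (Upper bound).** Suppose $(R,R_K)$ is achieved either by arbitrary codes for a linear Gaussian pair, or by diffuse codes for a smooth pair with $B\succ0$. Then some $Q\in\mathcal Q_\delta$ satisfies
$$R\le F(Q),\qquad R_K\ge\tfrac\sigma2\operatorname{tr}(JQ)-F(Q).\tag{4}$$

The following lemma is proved in Appendix A. Its first part connects $F$ to Theorem 1, and its second part supplies the auxiliary receiver for Theorem 2.

**Lemma 1.**

(i) For $Q\succ0$, $F(Q)$ is the supremum of $\sum_i\varphi(v_i)$ over finite decompositions $Q=\sum_iv_iv_i^\top$. The supremum is attained if $B\succ0$.

(ii) A symmetric matrix $T$ lies in $\mathcal T$ if and only if some $G\in\mathbb R^{d\times d}$ satisfies
$$G^\top G\preceq T,\qquad\operatorname{sym}(B^{1/2}G-A)\succeq0.\tag{5}$$

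### C. Covert mismatch capacity

**Theorem 3.** Define
$$\boxed{\ \mathsf C^*=\max_{Q\in\mathcal Q_\delta}F(Q)=\sqrt\delta\,\min_{T\in\mathcal T}\big\|J^{-1/2}TJ^{-1/2}\big\|_F\ }\tag{6}$$

(a) For every linear Gaussian pair, $\mathsf C_{\mathsf q,\delta}=\mathsf C^*$.

(b) For every smooth pair with $B\succ0$, the supremum of the rates achieved by diffuse codes is $\mathsf C^*$.

(c) Suppose $\mathbb Ee^{\theta S^2}=\infty$ for all $\theta>0$, as for a log-normal gain. Then $\mathsf C_{\mathsf q,\delta}=\mathsf C^*$ for every smooth pair with $B\succ0$.

In each case, if $w\ge\varphi$ everywhere or $w\le\varphi$ everywhere, the corresponding rate–key region consists exactly of the nonnegative pairs that satisfy (4) for some $Q\in\mathcal Q_\delta$.

The proof is in Appendix B. We add three remarks.

1. By (5) and a Schur complement, (6) is a semidefinite program in $(T,G)$. The channel and metric enter only through $\operatorname{sym}A$ and $B$.

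2. If $B=I$ and $\operatorname{sym}A\succeq0$, Lemma 1(i) and Yu's convex-roof theorem [21] give a closed form. For $Q\succ0$ with eigenvalues $q_i$,
$$F(Q)=\sum_{i,j}\frac{q_iq_j}{q_i+q_j}(\operatorname{sym}A)_{ij}^2,$$
where the entries are taken in an orthonormal eigenbasis of $Q$.

3. The hypotheses in (b) exclude metrics that are useful for reasons not visible in their gradient at zero. On the scalar Gaussian channel, $g(x,y)=x^3y$ has $B=0$ but is optimal for antipodal words. The metric $g(x,y)=(2x^3-x)y$ has $A<0$ but is optimal for constant-weight words in $\{0,1\}^n$.

### D. Metrics that lose nothing

When $\psi=\lambda$, as for maximum-likelihood decoding, (6) equals
$$\mathsf C_\delta=\sqrt\delta\,\|J^{-1/2}T_0J^{-1/2}\|_F.$$
Since $T_0\in\mathcal T$, we always have $\mathsf C^*\le\mathsf C_\delta$.

**Theorem 4.** Suppose $B\succ0$ and $T_0\succ0$. Then $\mathsf C^*=\mathsf C_\delta$ if and only if there is a symmetric $P\succ0$ such that
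$$J^{-1}T_0J^{-1}\,\psi(Y)=P\,\lambda(Y)\qquad W_0\text{-almost surely}.$$

Thus the lossless $\psi$ form a cone of dimension $d(d+1)/2$, and this cone depends on the warden. The proof is in Appendix C.

### E. Capacity per unit energy

**Corollary 1.** Consider a linear Gaussian pair with no warden. Over codes with $P^{\max}_{\rm err}\to0$ and codeword energy at most $E\to\infty$, the supremum of $\liminf E^{-1}\log|\mathcal M|$ is $\varphi^*=\sup_{|v|=1}\varphi(v)$.

*Proof.* The construction of Section V with $r=1$ has energy $|v|^2\sqrt n$ and approaches $\varphi(v)\sqrt n$ nats. For the converse, apply (12) below with $T=2\varphi^*I\in\mathcal T$. ∎

### F. Examples

**Example 1 (Non-Gaussian noise).** For $d=1$, (6) is $\sqrt\delta\,([A]^+)^2/(BJ)$. For additive noise of variance $\nu$ and the Euclidean metric, this is $\sqrt\delta/(J\nu)$. Lapidoth [9] showed that Gaussian random codes with this decoder achieve exactly the Gaussian-noise rate. When the pair is smooth, Theorem 3(b) shows that no diffuse covert code does better.

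**Example 2 (Gain and phase errors).** Let $d$ be even and $H=\Sigma=\widehat\Sigma=J=I$. Let $\widehat H$ be block diagonal, with $j$th block equal to $4^j$ times a planar rotation by $\theta$, where $|\theta|<\pi/2$. By Cauchy–Schwarz, $(\cos^2\theta)I\in\mathcal T$. Every $T\in\mathcal T$ has diagonal entries at least $\cos^2\theta$. Hence
$$\mathsf C_{\mathsf q,\delta}=\cos^2\theta\,\sqrt{\delta d},\qquad \mathsf C_\delta=\sqrt{\delta d}.$$

For one i.i.d. codebook of covariance $Q/\sqrt n$, the leading coefficient of the generalized mutual information is $(\operatorname{tr}AQ)^2/(2\operatorname{tr}BQ)$. The block traces $q_j$ of any $Q\in\mathcal Q_\delta$ are at most $\bar q=\sqrt{8\delta}$. With $b=\sum_j16^jq_j$,
$$\sum_j4^jq_j\le\sum_j\min\{4^j\bar q,\,4^{-j}b\}\le\tfrac83\sqrt{\bar qb}.$$
The coefficient is therefore less than $11\cos^2\theta\sqrt\delta$, and the capacity exceeds it by a factor of at least $\sqrt d/11$.

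## V. Proof of Theorem 1 (Lower Bound)

We superpose one antipodal codebook for each direction. To first order, the metric is a sum of one term for each codebook, so the fixed joint decoder decodes them separately.

### A. Linearization of the metric

Write
$$g(x,y)=c(x)+x^\top\psi(y)+e(x,y),\qquad c(x)=\mathbb E_0g(x,Y).$$
By (A1), (A2) and dominated convergence, there is a bounded nondecreasing function $\omega$ with $\omega(0^+)=0$ such that
$$\|e(x,\cdot)\|_8+\|\ell_x-1-x^\top\lambda\|_2+\|[\tfrac12-\ell_x]^+\|_2\le\omega(|x|)|x|.\tag{7}$$
For the last term, use $[\frac12-\ell_x]^+\le|\ell_x-1-x^\top\lambda|+|x||\lambda|\mathbb 1\{|x||\lambda|>\frac12\}$.

Since $\|\ell_x-1\|_2\le C|x|$, Cauchy–Schwarz gives
$$|\mathbb E_x\psi-Ax|\le C\omega(|x|)|x|,\qquad\|\operatorname{Cov}_x\psi-B\|_F\le C|x|,\qquad\sup_x\mathbb E_xe^{\theta|\psi|}<\infty\tag{8}$$
for every $\theta>0$.

Call a sequence of sets $\mathcal D=\mathcal D_n$ of words over the unit ball *light* if $\log|\mathcal D|=O(\sqrt n)$ and, uniformly over $\mathbf x\in\mathcal D$,
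$$|\mathbf x|^2=O(\sqrt n),\qquad\sum_t|x_t|^2\mathbb 1\{|x_t|>a\}=o(\sqrt n)\quad\text{for each }a>0.$$
Splitting at amplitude $a$ and then letting $a\to0$ shows that, uniformly over a light set,
$$\sum_t\big(\omega(|x_t|)^2|x_t|^2+|x_t|^3\big)=o(\sqrt n).\tag{9}$$

**Lemma 2.** Let $\mathcal D$ be light, and let $\mathbf x\in\mathcal D$ be sent. Then $\max_{\mathbf x'\in\mathcal D}|\sum_te(x'_t,Y_t)|$ is $o(\sqrt n)$ in $L^2$, uniformly in $\mathbf x$.

The proof is in Appendix D.

### B. Code construction

Discard the vectors with $\varphi(v_i)=0$. After shrinking the others slightly, we may assume that $Q=\sum_iv_iv_i^\top$ satisfies $\frac14\operatorname{tr}[(JQ)^2]<\delta$. Fix $\eta>0$ and rates with
$$0<R_i<\varphi(v_i),\qquad R_i'\ge0,\qquad R_i+R_i'\ge w(v_i)+2\eta.$$
Layer $i$ has $\lceil e^{R_i\sqrt n}\rceil$ messages and $\lceil e^{R_i'\sqrt n}\rceil$ keys. Let $M_i$ be the product of these two numbers. Draw all the words $\mathbf b_i(m_i,k_i)\in\{\pm1\}^n$ independently and uniformly, and set
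$$x_t(m,k)=n^{-1/4}\sum_ib_{i,t}(m_i,k_i)\,v_i.$$
Every realization of this codebook is light, with uniform bounds.

### C. Analysis of the probability of error

Call a word *balanced* if $\sum_tc(x_t)$ is within $n^{3/8}$ of its ensemble mean. This sum has variance $O(\sqrt n)$, so a random word is balanced with probability tending to one. Unbalanced words will be deleted, so only balanced competitors matter.

Put
$$\Lambda_i(\mathbf b)=n^{-1/4}\sum_tb_t\,v_i^\top\psi(Y_t).$$
By Lemma 2, the metric of every balanced word equals a common constant plus $\sum_i\Lambda_i(\mathbf b_i)$, with a uniform error that is $o(\sqrt n)$ in probability.

For the transmitted word, (8) shows that $\Lambda_i$ has mean $(v_i^\top Av_i+o(1))\sqrt n$ and variance $O(\sqrt n)$. Every other word of layer $i$ is independent of $\mathbf Y$, and $n^{-1}\sum_t(v_i^\top\psi(Y_t))^2\to v_i^\top Bv_i$ in probability. Hoeffding's inequality thus gives, on an event of probability tending to one,
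$$\mathbb P\big(\Lambda_i(\mathbf b')\ge a\sqrt n\mid\mathbf Y\big)\le\exp\Big(-\frac{a^2\sqrt n}{2v_i^\top Bv_i+o(1)}\Big),\qquad a>0.$$
Since $R_i<\varphi(v_i)$, a union bound succeeds for some $a<v_i^\top Av_i$. With probability tending to one, every wrong word in every layer therefore loses a fixed positive multiple of $\sqrt n$. On that event, a balanced transmitted word beats all its balanced competitors.

Consequently there is a sequence $\epsilon_n\to0$ with the following property. With probability tending to one over the codebook, all but a fraction $\epsilon_n$ of the pairs $(m,k)$ are *good*: they are balanced and have error probability at most $\epsilon_n$ against balanced competitors.

### D. Analysis of covertness

The mean of $\widehat\Pi$ over the codebook is a product law $\bar\Pi^{\otimes n}$. Hence
$$\mathbb E\,\mathbb D(\widehat\Pi\|\Pi_0^{\otimes n})=n\mathbb D(\bar\Pi\|\Pi_0)+\mathbb E\,\mathbb D(\widehat\Pi\|\bar\Pi^{\otimes n}).\tag{10}$$

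*The first term.* Let $U=H_w\sum_ib_iv_i$ with independent uniform signs. It is bounded and symmetric, with covariance $\Gamma=H_wQH_w^\top$. The density of $uU+N^w$ relative to that of $N^w$ is
$$\mathbb Ee^{uU^\top z-u^2|U|^2/2}=1+\tfrac{u^2}2(z^\top\Gamma z-\operatorname{tr}\Gamma)+O(u^4)\quad\text{in }L^2 .$$
Its relative entropy $D(u)$ is therefore $\frac14u^4\operatorname{tr}(\Gamma^2)+o(u^4)$ as $u\to0$. By convexity $D(u)\le\frac12u^2\operatorname{tr}\Gamma$, so $D(u)\le Cu^4$ for all $u$. Dominated convergence yields
$$n\mathbb D(\bar\Pi\|\Pi_0)=n\,\mathbb ED(Sn^{-1/4})\to\tfrac14\operatorname{tr}[(JQ)^2].$$

*The second term.* We use multiple-access resolvability [23]. For nonempty $\mathcal I\subseteq\{1,\dots,r\}$, let $\iota_{\mathcal I}$ be the information density between the transmitted words $(\mathbf b_i)_{i\in\mathcal I}$ and the warden's output. Jensen's inequality over the words that were not sent gives
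$$\mathbb E\,\mathbb D(\widehat\Pi\|\bar\Pi^{\otimes n})\le\mathbb E\log\Big(1+\sum_{\mathcal I}\frac{e^{\iota_{\mathcal I}}}{\prod_{i\in\mathcal I}M_i}\Big)\le\sum_{\mathcal I}\mathbb E\log\Big(1+\frac{e^{\iota_{\mathcal I}}}{\prod_{i\in\mathcal I}M_i}\Big).$$
Conditioning on the gains and on the other layers, and using (1), gives $\mathbb E\iota_{\mathcal I}\le\sqrt n\sum_{i\in\mathcal I}w(v_i)$.

Each of the $n$ i.i.d. summands of $\iota_{\mathcal I}$ is bounded in absolute value by $C(u|N^w|+u^2)$, where $u=Sn^{-1/4}$. So $\iota_{\mathcal I}$ has fourth central moment $O(n)$. Since $s\mapsto\log(1+e^s)$ is increasing and 1-Lipschitz, each term in the last sum is at most
$$e^{-\eta\sqrt n}+\mathbb E[\iota_{\mathcal I}-\mathbb E\iota_{\mathcal I}-\eta\sqrt n]^+=O(n^{-1/2}).$$

### E. Expurgation

Choose $\delta'$ strictly between $\frac14\operatorname{tr}[(JQ)^2]$ and $\delta$. By (10) and Markov's inequality, $\mathbb D(\widehat\Pi\|\Pi_0^{\otimes n})\le\delta'$ with probability bounded away from zero. Fix a codebook that has this property and the property in Section V-C.

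Delete the keys for which more than a fraction $\sqrt{\epsilon_n}$ of the messages are not good. For each remaining key, keep $\lceil(1-\sqrt{\epsilon_n})|\mathcal M|\rceil$ good messages and relabel them. The new code has $P^{\max}_{\rm err}\le\epsilon_n$. Only a vanishing fraction of the pairs was removed, so by (2) its divergence is at most $\delta'+o(1)$.

Letting all the slack parameters tend to zero slowly proves Theorem 1. ∎

## VI. Proof of Theorem 2 (Upper Bound)

### A. Consequences of covertness

Put $Q_n=n^{-1/2}\,\mathbb E\sum_tX_tX_t^\top$, and let $\mu_j$ be the eigenvalues of $J^{1/2}Q_nJ^{1/2}$. Let $\bar\Pi$ now denote the average of the $n$ marginals of $\widehat\Pi$. Superadditivity and convexity of relative entropy, followed by the Gaussian maximum-entropy bound, give
$$\mathbb D(\widehat\Pi\|\Pi_0^{\otimes n})\ge n\mathbb D(\bar\Pi\|\Pi_0)\ge\frac n2\sum_j\mathbb E\Big[\frac{S^2\mu_j}{\sqrt n}-\log\Big(1+\frac{S^2\mu_j}{\sqrt n}\Big)\Big].\tag{11}$$
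If $\mu_j\ge\mu$ along a subsequence, then by Fatou's lemma the $j$th term has lower limit at least $\mu^2/4$. Hence $Q_n$ is bounded. We pass to a subsequence on which $Q_n\to Q\in\mathcal Q_\delta$.

We also have
$$\log(|\mathcal M||\mathcal K|)\ge I(\mathbf X;\mathbf S,\mathbf Z)=\tfrac\sigma2\sqrt n\operatorname{tr}(JQ_n)-\mathbb D(\widehat\Pi\|\Pi_0^{\otimes n}).$$
Both parts of (4) will therefore follow once we prove, for every $T\in\mathcal T$, that
$$\limsup_n\frac{\log|\mathcal M|}{\sqrt n}\le\tfrac12\operatorname{tr}(TQ).$$

### B. Linear Gaussian pairs

Take $G$ from (5) and fix a key. The decoder maximizes $\langle\mathbf x,L\mathbf Y\rangle+c(\mathbf x)$, where $c(\mathbf x)=\sum_tc(x_t)$. When $\mathbf x_m$ is sent, $L\mathbf Y$ has the law of $A\mathbf x_m+B^{1/2}\mathbf N$ with $\mathbf N$ standard Gaussian. In terms of the auxiliary output $\mathbf V=G\mathbf x_m+\mathbf N$, this is
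$$\mathbf s_m(\mathbf V)=(A-B^{1/2}G)\mathbf x_m+B^{1/2}\mathbf V.$$
Let $\mathcal E_m$ be the set of $\mathbf v$ for which
$$\langle\mathbf x_m-\mathbf x_{m'},\mathbf s_m(\mathbf v)\rangle+c(\mathbf x_m)-c(\mathbf x_{m'})>0\quad\text{for all }m'\ne m.$$
If $\mathbf v\in\mathcal E_m\cap\mathcal E_{m'}$ with $m\ne m'$, adding the two inequalities gives
$$\langle\mathbf x_m-\mathbf x_{m'},(A-B^{1/2}G)(\mathbf x_m-\mathbf x_{m'})\rangle>0,$$
which contradicts (5).

The sets $\mathcal E_m$ are thus disjoint. They define a decoder for the auxiliary channel with the same error probabilities as the mismatched decoder. Fano's inequality and (1), averaged over the key, yield
$$(1-P^{\max}_{\rm err})\log|\mathcal M|\le\tfrac12\,\mathbb E\langle\mathbf X,T\mathbf X\rangle+\log2.\tag{12}$$
This is the required bound.

### C. Smooth pairs

We need two lemmas, proved in Appendices E and F. The first says that inputs that are close to each other carry little information.

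**Lemma 3.** For every random input $X$ in the unit ball,
$$I(X;Y)\le C\operatorname{tr}\operatorname{Cov}X+C\,\mathbb E[\omega(|X|)^2|X|^2].$$

**Lemma 4 (Invariance).** Let $\mathcal D$ be light, let $\mathbf x\in\mathcal D$ be sent, and put $\xi_t=\psi(Y_t)-\mathbb E_{x_t}\psi$. Let $\gamma_t$ be i.i.d. $\mathcal N(0,B)$. Uniformly in $\mathbf x$ and in $b:\mathcal D\to\mathbb R$,
$$\mathbb E\max_{\mathbf x'\in\mathcal D}\{\langle\mathbf x',\boldsymbol\xi\rangle+b(\mathbf x')\}=\mathbb E\max_{\mathbf x'\in\mathcal D}\{\langle\mathbf x',\boldsymbol\gamma\rangle+b(\mathbf x')\}+o(\sqrt n).$$

Put $R_0=\frac12\operatorname{tr}(TQ)$. Suppose, for a contradiction, that $\log|\mathcal M|\ge(R_0+4\eta)\sqrt n$ along a subsequence, for some $\eta>0$.

*Step 1: A strict auxiliary receiver.* Choose $T'\succ T$ with $\frac12\operatorname{tr}(T'Q)<R_0+\eta$. Adding $\epsilon B^{-1/2}$ to the matrix in (5), for a small $\epsilon>0$, gives a matrix $G$ with
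$$G^\top G\preceq T',\qquad\operatorname{sym}(B^{1/2}G-A)\succeq\epsilon I.\tag{13}$$

*Step 2: A subcode.* By Markov's inequality, a fraction of the pairs $(m,k)$ that is bounded away from zero satisfies
$$\tfrac12\langle\mathbf x,T'\mathbf x\rangle\le(R_0+2\eta)\sqrt n.\tag{14}$$
These words have energy $O(\sqrt n)$. By diffuseness there is a sequence $a_n\to0$ such that all but a vanishing fraction of the pairs have energy at most $a_n\sqrt n$ in letters of amplitude above $a_n$.

Fix a key for which a fraction of the messages bounded away from zero has both properties. Since $|c(\mathbf x)|\le Cn$, we may further confine $c(\mathbf x)$ to an interval of length one, at the cost of a factor $O(n)$ in size. From what remains, choose a set $\mathcal D$ of $\lceil e^{(R_0+3\eta)\sqrt n}\rceil$ words. The words are distinct, because ties are errors. The set $\mathcal D$ is light, and its maximal error probability tends to zero.

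*Step 3: A distant competitor.* Let $\mathbf X$ be uniform on $\mathcal D$, and let $\mathbf V=G\mathbf X+\mathbf N$, where $\mathbf N$ is standard Gaussian and independent of $(\mathbf X,\mathbf Y)$. Given $\mathbf V$, let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$.

By (1), (13) and (14), $H(\mathbf X|\mathbf V)\ge\eta\sqrt n$. On the other hand, Fano's inequality gives $H(\mathbf X|\mathbf Y)=o(\sqrt n)$. Hence, by Lemma 3 and (9),
$$H(\mathbf X|\mathbf V)\le\sum_tI(X_t;Y_t|\mathbf V)+o(\sqrt n)\le C\,\mathbb E|\mathbf X-\mathbf X'|^2+o(\sqrt n).$$
It follows that $\mathbb E|\mathbf X-\mathbf X'|^2\ge c_0\sqrt n$ for some $c_0>0$.

*Step 4: The competitor's advantage in the Gaussian model.* Put $\boldsymbol\gamma=B^{1/2}\mathbf N=B^{1/2}(\mathbf V-G\mathbf X)$. Since $\mathbf X$ and $\mathbf X'$ are exchangeable given $\mathbf V$,
$$\mathbb E\langle\mathbf X'-\mathbf X,A\mathbf X+\boldsymbol\gamma\rangle=\tfrac12\mathbb E\langle\mathbf X-\mathbf X',(B^{1/2}G-A)(\mathbf X-\mathbf X')\rangle\ge\tfrac12\epsilon c_0\sqrt n.\tag{15}$$

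*Step 5: Return to the true channel.* With $\xi_t=\psi(Y_t)-\mathbb E_{X_t}\psi$, define the nonnegative variables
$$\Delta=\max_{\mathbf x'\in\mathcal D}\sum_t\big(g(x'_t,Y_t)-g(X_t,Y_t)\big),\qquad\Delta_1=\max_{\mathbf x'\in\mathcal D}\langle\mathbf x'-\mathbf X,A\mathbf X+\boldsymbol\xi\rangle.$$
Their difference is $o(\sqrt n)$ in $L^2$. Indeed, the terms $c$ contribute at most one, and the terms $e$ are controlled by Lemma 2. The terms $\mathbb E_{X_t}\psi-AX_t$ are controlled by (8), (9) and Cauchy–Schwarz.

Apply Lemma 4 conditionally on $\mathbf X$, noting that $\langle\mathbf X,\boldsymbol\xi\rangle$ and $\langle\mathbf X,\boldsymbol\gamma\rangle$ have mean zero. Together with (15), this gives
$$\mathbb E\Delta\ge(\tfrac12\epsilon c_0-o(1))\sqrt n.$$
By (8), $\log\mathbb E[e^{u^\top\xi_t}|\mathbf X]\le C|u|^2$ for $|u|\le2$. Thus $\mathbb Ee^{\Delta_1}\le|\mathcal D|e^{C\sqrt n}$, which implies $\mathbb E\Delta_1^2=O(n)$ and then $\mathbb E\Delta^2=O(n)$. Therefore
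$$\mathbb P(\Delta>0)\ge\frac{(\mathbb E\Delta)^2}{\mathbb E\Delta^2}$$
is bounded away from zero. The event $\Delta>0$ is a decoding error, which contradicts Step 2. ∎

## Appendix A: Proof of Lemma 1

(i) For $Q\succeq0$, let $F_0(Q)$ be the supremum over decompositions. The definition of $\mathcal T$ gives $0\le F_0\le F<\infty$. The function $F_0$ is superadditive and positively homogeneous, so it is concave.

At $Q\succ0$ it has a supergradient $T/2$. By homogeneity, $F_0(Q')\le\frac12\operatorname{tr}(TQ')$ for every $Q'\succeq0$, with equality at $Q$. Taking $Q'=vv^\top$ shows that $T\in\mathcal T$. Hence $F(Q)\le F_0(Q)$.

If $B\succ0$, the set $\{(uu^\top,\varphi(u)):|u|=1\}$ is compact, and so is its convex hull. This gives attainment.

(ii) For $T\succeq0$, membership in $\mathcal T$ is equivalent to
$$v^\top Av\le\sqrt{(v^\top Bv)(v^\top Tv)}\quad\text{for all }v.\tag{16}$$
By Cauchy–Schwarz, (5) implies (16).

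Conversely, assume (16), and suppose first that $B,T\succ0$. The following construction is that of Fuchs and Caves [20]. For $\Omega\succ0$, put $\tilde B=\Omega^{1/2}B\Omega^{1/2}$ and $\tilde T=\Omega^{1/2}T\Omega^{1/2}$, and define
$$P=\tilde B^{-1/2}(\tilde B^{1/2}\tilde T\tilde B^{1/2})^{1/2}\tilde B^{-1/2},\qquad G=B^{1/2}\Omega^{1/2}P\,\Omega^{-1/2}.$$
Then $P\succ0$ and $P\tilde BP=\tilde T$, so $G^\top G=T$. Let $u_i$ be an orthonormal eigenbasis of $P$, with eigenvalues $p_i$. Since $u_i^\top\tilde Tu_i=p_i^2u_i^\top\tilde Bu_i$, applying (16) to $\Omega^{1/2}u_i$ gives
$$\operatorname{tr}(\Omega B^{1/2}G)=\operatorname{tr}(\tilde BP)=\sum_i\sqrt{(u_i^\top\tilde Bu_i)(u_i^\top\tilde Tu_i)}\ge\operatorname{tr}(\Omega A).$$
By continuity in $\Omega$,
$$\min_{\Omega\succeq0,\ \operatorname{tr}\Omega=1}\ \max_{G^\top G\preceq T}\operatorname{tr}\big(\Omega(B^{1/2}G-A)\big)\ge0.$$
Both sets are convex and compact. Exchanging the minimum and maximum gives one $G$ that satisfies (5).

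For singular $B$ or $T$, apply this result to $B+\eta I$ and $T+\eta I$. Any limit point of the resulting matrices $G$ as $\eta\to0$ satisfies (5). ∎

## Appendix B: Proof of Theorem 3

For $T\succeq0$, Cauchy–Schwarz gives
$$\max_{Q\in\mathcal Q_\delta}\tfrac12\operatorname{tr}(TQ)=\sqrt\delta\,\|J^{-1/2}TJ^{-1/2}\|_F.$$
For $T\ne0$ the maximizer is unique and is a positive multiple of $J^{-1}TJ^{-1}$. The minimax theorem now gives the equality in (6).

*Parts (a) and (b).* Theorem 2 gives the upper bound. The set of achievable pairs is closed, by diagonalization. So Theorem 1 and Lemma 1(i) show that $F(Q)$ is achievable for every positive definite $Q\in\mathcal Q_\delta$. For singular $Q$, take a positive definite $Q'\in\mathcal Q_\delta$ and use $F((1-\eta)Q+\eta Q')\ge(1-\eta)F(Q)$.

If $w\ge\varphi$ everywhere, the key rate in Theorem 1 equals $\frac\sigma2\operatorname{tr}(JQ)-\sum_i\varphi(v_i)$. If $w\le\varphi$ everywhere, it equals zero. In either case the same approximation attains every nonnegative pair allowed by (4).

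*Part (c).* It suffices to show that every sequence satisfying (3) is diffuse. Fix $a>0$, and let $\alpha_n=n^{-1}\sum_t\mathbb P(|X_t|>a)$. Choose $a'>0$ such that $|H_wx|\ge2a'$ whenever $|x|>a$. Put
$$p(s)=\mathbb P(|N^w|>a's)\le Ce^{-c_1s^2},\qquad c_1>0.$$
Given $S=s$, consider the event $|Z|>a's$. It has probability $p(s)$ under silence. By Anderson's inequality it has probability at least $p(s)$ under every input, and it has probability at least $1-p(s)$ if $|x|>a$. When $p(s)\le\frac14$, its conditional probability under $\bar\Pi$ is therefore at least $p(s)+\alpha_n/2$.

Relative entropy dominates squared Hellinger distance, so the conditional divergence is at least
$$\Big(\sqrt{p(s)+\alpha_n/2}-\sqrt{p(s)}\Big)^2\ge\frac{\alpha_n^2}{16(p(s)+\alpha_n)}.$$
The right side increases with $s$. The first inequality in (11) thus gives, for every large fixed $s$,
$$\mathbb P(S\ge s)\,\frac{\alpha_n^2}{16(p(s)+\alpha_n)}\le\frac{\delta+o(1)}n.$$
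Hence $\alpha_n\to0$ and $\limsup_n n\alpha_n^2\le16\delta\,p(s)/\mathbb P(S\ge s)$.

If this ratio were bounded away from zero for all large $s$, then $S$ would be sub-Gaussian. Therefore $n\alpha_n=o(\sqrt n)$. Since $|X_t|\le1$, the sequence is diffuse. ∎

## Appendix C: Proof of Theorem 4

Let $Q^*\propto J^{-1}T_0J^{-1}$ be the unique maximizer of $\operatorname{tr}(T_0Q)$ on $\mathcal Q_\delta$. Since $F(Q)\le\frac12\operatorname{tr}(T_0Q)$, we have $\mathsf C^*=\mathsf C_\delta$ if and only if $F(Q^*)=\frac12\operatorname{tr}(T_0Q^*)$.

By Lemma 1(i), this holds if and only if $Q^*=\sum_iv_iv_i^\top$ for nonzero vectors with $\varphi(v_i)=\frac12v_i^\top T_0v_i$. By the equality case of Cauchy–Schwarz, the last condition says that $v_i^\top\psi=\tau_iv_i^\top\lambda$ almost surely, with $\tau_i>0$.

Given such vectors, $Q^*\psi=P\lambda$ with $P=\sum_i\tau_iv_iv_i^\top\succ0$.

Conversely, suppose $Q^*\psi=P\lambda$ with $P\succ0$. Simultaneous diagonalization gives an invertible $V$ with $Q^*=VV^\top$ and $P=V\operatorname{diag}(\tau_i)V^\top$. Then $V^\top\psi=\operatorname{diag}(\tau_i)V^\top\lambda$, so the columns of $V$ are the required vectors. ∎

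## Appendix D: Proof of Lemma 2

Fix $\theta\in\mathbb R$, and write $e=e(x',Y)$. Then $\mathbb E_0e=0$ and $|e|\le\kappa'=2\kappa+2\mathbb E_0\kappa$. Taylor's theorem, Hölder's inequality and (7) give
$$\begin{aligned}\mathbb E_x\exp(\theta e)&\le1+|\theta|\,\|\ell_x-1\|_2\|e\|_2+\theta^2\|\ell_x\|_2\,\|e\|_8^2\,\|\exp(|\theta|\kappa')\|_4\\&\le1+C_\theta\big(|x|\,\omega(|x'|)|x'|+\omega(|x'|)^2|x'|^2\big).\end{aligned}$$
By (9) and Cauchy–Schwarz, the last bracket sums to $o(\sqrt n)$ over any two words of $\mathcal D$.

Let $\rho$ be the maximum in the lemma. For every $\theta>0$ and all large $n$,
$$\mathbb E\exp(\theta\rho)\le2|\mathcal D|\exp(o(\sqrt n))\le\exp(C\sqrt n),$$
where $C$ does not depend on $\theta$. Thus $\mathbb P(\rho>C\sqrt n/\theta+u)\le\exp(-\theta u)$, and $\limsup_n\mathbb E\rho^2/n\le C^2/\theta^2$. Let $\theta\to\infty$. ∎

## Appendix E: Proof of Lemma 3

Put $\bar\ell=\mathbb E\ell_X$ and $f=\max\{\bar\ell,\frac12\}$. We use $0\le a\log(a/f)-a+f\le(a-f)^2/f$ for $a\ge0$. The lower bound at $a=\bar\ell$ and the upper bound at $a=\ell_X$ give
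$$I(X;Y)\le\mathbb E\int\Big(\ell_X\log\frac{\ell_X}f-\ell_X+f\Big)dW_0\le2\,\mathbb E\|\ell_X-\bar\ell\|_2^2+2\|[\tfrac12-\bar\ell]^+\|_2^2.$$
By (7), the first term on the right is at most $4\operatorname{tr}(T_0\operatorname{Cov}X)+4\mathbb E[\omega(|X|)^2|X|^2]$. By convexity and (7), the second is at most $2\mathbb E[\omega(|X|)^2|X|^2]$. ∎

## Appendix F: Proof of Lemma 4

Fix $\beta>0$, and define
$$\Phi(\mathbf u)=\beta^{-1}\log\sum_{\mathbf x'\in\mathcal D}\exp\big(\beta\langle\mathbf x',\mathbf u\rangle+\beta b(\mathbf x')\big).$$
This differs from the corresponding maximum by at most $\beta^{-1}\log|\mathcal D|\le C\sqrt n/\beta$. It therefore suffices to prove that $\mathbb E\Phi(\boldsymbol\xi)-\mathbb E\Phi(\boldsymbol\gamma)=o(\sqrt n)$ for each fixed $\beta$.

We interpolate all coordinates at once, so that all the errors can be charged to one distribution on $\mathcal D$. For $\tau\in[0,1]$, let $u_t$ equal $\gamma_t$ with probability $\tau$ and $\xi_t$ otherwise, independently over $t$. Let $\pi$ be the probability on $\mathcal D$ proportional to the summands of $\Phi(\mathbf u)$. Let $\pi_t$ be the same probability with $u_t$ set to zero. Then
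$$\frac d{d\tau}\mathbb E\Phi(\mathbf u)=\sum_t\mathbb E[h_t(\gamma_t)-h_t(\xi_t)],\qquad h_t(u)=\beta^{-1}\log\pi_t\big(e^{\beta u^\top x'_t}\big),$$
and $h_t$ is independent of $(\xi_t,\gamma_t)$.

Expand $h_t$ to second order at zero. The linear terms have mean zero. The Hessian at zero has norm at most $\beta\pi_t(|x'_t|^2)$, and by (8) the two covariances differ by at most $C|x_t|$. Since $|x'_t|\le1$, the remainder at $u$ is at most $C\beta^2|u|^3e^{2\beta|u|}\pi_t(|x'_t|^3)$. The exponential moments in (8) then give
$$\big|\mathbb E[h_t(\gamma_t)-h_t(\xi_t)]\big|\le C_\beta\,\mathbb E\pi_t(k_t),\qquad k_t(\mathbf x')=|x_t|^3+|x'_t|^3.$$
Moreover $\pi(k_t)\ge e^{-2\beta|u_t|}\pi_t(k_t)$. The variable $u_t$ is independent of $\pi_t$ and has bounded mean norm, so $\mathbb E\pi_t(k_t)\le C_\beta\mathbb E\pi(k_t)$. Therefore, by (9),
$$\Big|\frac d{d\tau}\mathbb E\Phi(\mathbf u)\Big|\le C_\beta\,\mathbb E\,\pi\Big(\sum_tk_t\Big)=o(\sqrt n).$$
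Integrating over $\tau$ completes the proof. ∎
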